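\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Haus{{\sf Haus}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cN{\mathcal{N}}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Density Level Sets: Bootstrap Inference without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that the Hausdorff bootstrap for a smoothed density level set can be made valid with no regularity condition on the level set. Critical levels, plateaus and distributions without a density are allowed. A correction computed from the same resamples gives nominal coverage uniformly over distributions, and in the regular case it does not enlarge the radius to first order. If the radius is instead multiplied by a constant, the smallest constant that works is three. We also prove a finite-sample inequality for arbitrary statistics: a bootstrap band that covers each coordinate with high probability covers all coordinates at once after widening by a universal factor.
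\end{abstract}

\noindent\emph{Keywords:} Honest confidence sets, bootstrap, Hausdorff distance, critical levels, simultaneous inference

\section{Introduction}

Density level sets are used to define clusters and to flag anomalies. Chen, Genovese and Wasserman (2017), CGW hereafter, proposed making inferences about
\[
D_h=\{x: p_h(x)=\lambda\},
\]
where $p_h$ is the mean of the kernel density estimator. Their reason was that $p_h$ exists, and can be estimated, whatever the distribution of the data. Their confidence set is a tube around the estimated level set, with radius equal to a bootstrap quantile of the Hausdorff distance.

The guarantee for this tube is far less general than its target. It requires their condition (G), that $\norm{\nabla p_h}$ is bounded below near $D_h$. This condition fails at the levels where clusters appear or merge, which are the levels where a confidence statement is most needed. Without (G), the level set is not even a continuous function of the density, so there is no linearization to start from.

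In this paper we remove (G) and put no geometric condition in its place. We do not estimate the law of the error. We instead compare the bootstrap radii of different samples that share a resample. The results are as follows.
\begin{enumerate}
\item For Efron's bootstrap and \emph{any} family of statistics, pointwise coverage implies simultaneous coverage up to a universal widening (Theorem~\ref{thm::general}). For level sets this gives a coverage bound that does not depend on the dimension (Theorem~\ref{thm::dimfree}).
\item A corrected Hausdorff radius has nominal coverage uniformly over distributions and levels, provided the effective sample size is large (Theorem~\ref{thm::honest}). At regular levels it is as small as the actual error, to first order (Theorem~\ref{thm::eff}).
\item Our distance records which side of the level set is the high one. This is necessary: the original tube can have coverage near zero after inflation by any given constant (Theorem~\ref{thm::fail}).
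\item Suppose our bootstrap quantile is just multiplied by $c$. As the nominal level tends to one, the worst-case coverage tends to $0$ for $c<2$, to $1/2$ for $2\le c<3$, and to $1$ for $c\ge3$ (Theorem~\ref{thm::sharp}).
\end{enumerate}

\emph{Related Work.}
The closest results are those of CGW and of Qiao and Polonik (2019), who study several tube constructions. Both assume a nonvanishing gradient. A second kind of confidence set thresholds the estimator at $\lambda\pm a$; see Mammen and Polonik (2013) and Sommerfeld et al.\ (2018). Such sets need no gradient condition when $a$ comes from a uniform band, and Telschow et al.\ (2023) remove the condition for sharper choices of $a$. Those arguments bootstrap the linear estimator. They do not address the bootstrap of the set itself.

The bootstrap is typically inconsistent for nondifferentiable functionals (D\"umbgen, 1993; Fang and Santos, 2019). Austern and Syrgkanis (2020) obtain conservative intervals for nonlinear statistics under stability conditions. Finite-sample bootstrap bounds for mean vectors are given by Arlot et al.\ (2010) and Maillard and Saumard (2026). Kuchibhotla et al.\ (2024) replace regularity by a bound on median bias, using sample splitting in place of the bootstrap.

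Some of our tools have precedents. Theorem~\ref{thm::general} resembles the inequality of Efron and Stein (1981), which also holds for all statistics and is proved by replacing the sample piece by piece. Our count of pairs of samples is in the spirit of the jackknife+ (Barber et al., 2021). Lemma~\ref{lem::compare} combines the smoothing method of Chernozhukov et al.\ (2013) with the nested soft maximum of Peccati and Turchi (2023). Oriented distances were used for inference on random sets by Jankowski and Stanberry (2012).

\emph{Outline.}
Section~\ref{sec::tech} sets up notation. Section~\ref{sec::finite} gives the general inequality. Section~\ref{sec::inf} constructs the confidence set, and Section~\ref{sec::sharp} gives the lower bounds. Section~\ref{sec::discuss} is a discussion. All proofs are in Section~\ref{sec::proofs}.

\section{Technical Background}\label{sec::tech}

\subsection{Level Sets}

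Let $X=(X_1,\dots,X_n)$, $n\ge3$, be an iid sample from a distribution $P$ on $\R^d$. Let $K:\R^d\to[0,1]$ be Lipschitz with constant $\Lambda>0$. For $h>0$ put
\[
k_x(u)=K\Big(\frac{x-u}{h}\Big),\qquad \hat p_h(x)=\frac1{nh^d}\sum_{i=1}^nk_x(X_i),\qquad p_h=\E\,\hat p_h .
\]
Any bounded Lipschitz kernel reduces to this case by an affine change of $K$ and of the level. We write $\hat p_h^*$ for the estimator computed from a bootstrap sample, and $\P^*$ for probability given $X$.

Fix a level $0<\lambda\le h^{-d}$ and a compact convex region of interest $\K\subset\R^d$ with diameter $\Delta>0$. For continuous $f$ define
\[
L(f)=\{x\in\K:f(x)\ge\lambda\},\qquad V(f)=\{x\in\K:f(x)\le\lambda\},\qquad D(f)=L(f)\cap V(f).
\]
We write $L_h,V_h,D_h$ for the sets of $p_h$. Hats and stars mark those of $\hat p_h$ and $\hat p_h^*$.

The distribution enters our coverage bounds only through the \emph{effective sample size}
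\begin{equation}\label{eq::m}
m=n\inf_{x\in\K}\max\big\{\Var k_x(X_1),\ h^d|p_h(x)-\lambda|\big\}\le n .
\end{equation}

\begin{remark}\label{rm::m}
Suppose that $K$ is integrable and that $P$ has a density bounded by $M$. Then $m\ge cnh^d$ for $h\le h_0$, where $c,h_0>0$ depend only on $K$, $M$ and $\lambda$. To see this, choose $a>0$ with $M\int K1\{K\le a\}\le\lambda/4$. If $|p_h(x)-\lambda|\le\lambda/2$, then $\E k_x^2\ge a\lambda h^d/4$ and $(\E k_x)^2\le(3\lambda h^d/2)^2$.

Some condition of this kind is needed. If $P$ is a point mass contaminated with probability $1/n$, then with probability about $1/e$ the sample is constant and every bootstrap radius is zero.
\end{remark}

\subsection{Geometric Concepts}

For closed $A\subset\K$, let $d(x,A)$ be the distance from $x$ to $A$, with $d(x,\emptyset)=\Delta$. Put
\[
A\oplus r=\{x\in\K:d(x,A)\le r\},\qquad \Haus(A,B)=\sup_{x\in\K}|d(x,A)-d(x,B)| .
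\]
For nonempty sets this is the usual Hausdorff distance. We use the \emph{oriented} distance
\[
H(f,g)=\max\big\{\Haus(L(f),L(g)),\ \Haus(V(f),V(g))\big\}.
\]
By convexity and the intermediate value theorem, $d(x,D(f))$ is the larger of $d(x,L(f))$ and $d(x,V(f))$. Hence $\Haus(D(f),D(g))\le H(f,g)$.

The error that we want to bound is
\[
R=\min\big\{r\ge0: L_h\subset\hat L_h\oplus r\ \text{ and }\ V_h\subset\hat V_h\oplus r\big\}.
\]
If $R\le r$, then $D_h\subset\hat D_h\oplus r$. Moreover, $p_h-\lambda$ and $\hat p_h-\lambda$ then have the same strict sign everywhere outside this tube. So a bound on $R$ also validates the simultaneous tests of CGW.

\subsection{Bootstrap Radii}

Let $\hat w_{1-\alpha}$ be the smallest $r$ with $\P^*(H(\hat p_h^*,\hat p_h)>r)\le\alpha$. Let $\hat w^D_{1-\alpha}$ be the corresponding quantile of $\Haus(\hat D_h^*,\hat D_h)$. This is the radius used by CGW.

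We also need a pointwise quantity. Fix $\delta\in(0,1)$. For $s\ge0$, let $\hat g(s)$ be the smallest $r\ge0$ such that
\[
\{x:\P^*(x\in\hat L_h^*\oplus s)>\delta\}\subset\hat L_h\oplus r
\quad\text{and}\quad
\{x:\P^*(x\in\hat V_h^*\oplus s)>\delta\}\subset\hat V_h\oplus r .
\]
An event of probability greater than $\delta$ meets every event of probability at least $1-\delta$. Therefore
\begin{equation}\label{eq::gw}
\hat g(s)\le s+\hat w_{1-\delta}.
\end{equation}
Unless we say otherwise, $C$ denotes a universal constant that may change from line to line.

\section{Finite-Sample Theory}\label{sec::finite}

In our first theorem the observations may take values in any measurable space. A statistic is \emph{symmetric} if it does not depend on their order.

\begin{thm}[Pointwise Implies Simultaneous]\label{thm::general}
Let $X_1,\dots,X_n$ be iid, with $n\ge100$. Let $(\hat\theta_\tau)_{\tau\in T}$ be any countable family of real symmetric statistics, and let $(\theta_\tau)_{\tau\in T}$ be any real numbers. Let $\rho\ge0$ be a finite statistic with
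\[
\P^*\Big(\sup_\tau|\hat\theta^*_\tau-\hat\theta_\tau|>\rho\Big)\le\alpha .
\]
Then for every $c\ge0$,
\[
\big(1-3\alpha-e^{-n/500}\big)\,\P\Big(\sup_\tau|\hat\theta_\tau-\theta_\tau|>(c+6)\rho\Big)
\le3\,\sup_\tau\P\big(|\hat\theta_\tau-\theta_\tau|>c\rho\big)^{1/3}.
\]
\end{thm}

The theorem makes no assumption on smoothness, stability, moments or the size of $T$. Fix $\alpha<1/3$ and consider any sequence of problems. Then the largest error is $O_P(\rho)$ \emph{if and only if} the individual errors are $O_P(\rho)$ uniformly in $\tau$.

\begin{remark}
The exponent $1/3$ cannot be raised above $1/e\approx0.368$, however much the band is widened. Take $J=\lfloor(\alpha/2)e^{\nu(1-1/e)}\rfloor$ disjoint cells, each of probability $\nu/n$. Let $\hat\theta_j$ indicate that cell $j$ is empty, let $\theta_j=0$, and let $\rho$ be the bootstrap quantile.

As $n\to\infty$, the counts $N_j$ become independent Poisson variables, and each pointwise error probability is at most $e^{-\nu}$. The bootstrap misses cell $i$ with probability at most $e^{-N_i}$. By Markov's inequality, $\sum_{i\ne j}e^{-N_i}\le\alpha$ with probability at least $1/2$. If also $N_j=0$, then $j$ is the only empty cell and $\rho=0$. The simultaneous error probability is therefore at least $Je^{-\nu}/2$, which is of order $(e^{-\nu})^{1/e}$.
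\end{remark}

For level sets, pointwise coverage is automatic. The reason is that the question $x\in\hat L_h$ concerns a single average.

\begin{lem}[Pointwise Coverage]\label{lem::point}
For every $x\in L_h$,
\[
\P\big(d(x,\hat L_h)>\hat g(0)\big)\le\delta+Cm^{-1/3},\qquad \P(x\notin\hat L_h)\le\tfrac12+Cm^{-1/3}.
\]
The same bounds hold with $V$ in place of $L$.
\end{lem}

\begin{thm}[Dimension-Free Coverage]\label{thm::dimfree}
For $n\ge100$ and all $P,d,\K,K,h,\lambda$,
\[
\big(1-3\alpha-e^{-n/500}\big)\,\P(R>7\hat w_{1-\alpha})\le3\big(\alpha+Cm^{-1/3}\big)^{1/3}.
\]
\end{thm}

This bound involves neither $d$ nor the complexity of the kernel, but its numerical constants are poor. We now obtain nominal coverage by asking $m$ to exceed a power of a logarithm.

\section{Statistical Inference}\label{sec::inf}

\subsection{An Honest Confidence Set}

Our confidence set is $\hat D_h\oplus\hat r$, where
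\begin{equation}\label{eq::r}
\hat r=\hat g\big(\hat w_{1-\alpha}+\hat g(0)\big).
\end{equation}
It is computed from the same resamples as $\hat w_{1-\alpha}$. Put
\[
\ell=d\log\Big(n+\frac{\Lambda\Delta}{h}\Big),\qquad \psi(\alpha,\delta)=\alpha+2\delta+2\sqrt{\alpha\delta}.
\]

\begin{thm}[Honest Coverage]\label{thm::honest}
There is a universal $C$ such that the following holds with $\eta=C(\ell^7/m)^{1/8}$. For all $P,d,\K,K,h,\lambda$ and all $\alpha,\delta\in(0,1)$,
\[
\P(R>\hat r)\le\psi(\alpha+\eta,\delta+\eta).
\]
In particular, $\P(R>3\hat w_{1-\alpha})\le5(\alpha+\eta)$.
\end{thm}

For example, $\psi(0.04,0.0005)<0.05$. If $\delta=\delta_n\to0$, then
\[
\liminf_{n\to\infty}\ \inf_{P}\ \P\big(D_h\subset\hat D_h\oplus\hat r\big)\ge1-\alpha
\]
over any class of distributions on which $m/\ell^7\to\infty$ uniformly. By Remark~\ref{rm::m}, the set of all densities bounded by $M$ is such a class when $K$ is integrable, $h\to0$ and $nh^d/\log^7n\to\infty$. In that case $\eta=O((\log^7n/(nh^d))^{1/8})$, which is the rate that CGW state under (G).

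Here is the idea of the proof. Let $p_h+Z$ and $p_h+Z'$ be the estimates from two independent samples. The function $p_h+Z+Z'$ behaves like a bootstrap replicate of each. Suppose that the first estimate is far off at a point $x$. Since $x$ does not depend on the second sample, pointwise coverage shows that the second estimate is usually accurate at $x$. The common replicate cannot be close to both. So if the second sample has the smaller radius, the replicate exceeds that radius. Such exceedances have probability at most about $\alpha$, and counting pairs bounds the probability of failure.

\subsection{Efficiency at Regular Levels}

Only one of the three steps in \eqref{eq::r} is simultaneous. At a regular level the other two are of smaller order.

\begin{thm}[Efficiency]\label{thm::eff}
Let $d\ge2$. Suppose that $P$ has a bounded density $p$ with a bounded, uniformly continuous gradient. Suppose that $D(p)$ is nonempty, lies in the interior of $\K$, and contains no critical point of $p$. Let $K$ be a compactly supported probability density with a Lipschitz gradient, and let $h\asymp n^{-b}$ with $0<b<1/(d+2)$. Fix $\alpha$, and let $\log(1/\delta)=o(\log n)$. Put
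\[
\omega_n=\frac1{\min_{D(p)}\norm{\nabla p}}\sqrt{\frac{2(d-1)\,\lambda\log(1/h)\int K^2}{nh^d}} .
\]
Then the ratios of $\sup_{x\in D_h}d(x,\hat D_h)$, $R$, $\hat w^D_{1-\alpha}$ and $\hat w_{1-\alpha}$ to $\omega_n$ all tend to $1$ in probability, and
\[
\hat r\le(1+o_P(1))\,\omega_n .
\]
\end{thm}

The form of $\omega_n$ agrees with the extreme value theory of Qiao and Polonik (2019). The new point is the bound on $\hat r$. With $\delta=1/\log n$, one procedure is honest at all levels. At regular levels it is, to first order, no wider than the tube of CGW or than any other tube around $\hat D_h$ that covers $D_h$.

\section{Sharpness}\label{sec::sharp}

We first show that $H$ cannot be replaced by the Hausdorff distance between the level sets.

\begin{thm}[Orientation Is Necessary]\label{thm::fail}
Let $\K$ be the unit disc in $\R^2$, let $K(u)=\frac3\pi(1-\norm u^2)_+^2$, and let $h=1/\log n$. For all $\alpha,\epsilon\in(0,1)$ and $c\ge1$, there are a level $\lambda$ and a bounded density, polynomial on a neighborhood of $\K$, such that
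\[
\limsup_{n\to\infty}\ \P\big(D_h\subset\hat D_h\oplus c\,\hat w^D_{1-\alpha}\big)\le\epsilon .
\]
\end{thm}

The example is a saddle of high order. When the noise at the saddle changes sign, the estimated level set rotates through a small angle. It hardly moves as a set, although a large region around the saddle switches sides.

Next we determine the right constant for the oriented distance. Let $\kappa(c,\alpha)$ be the infimum of
\[
\liminf_{n\to\infty}\P\big(D_h\subset\hat D_h\oplus c\,\hat w_{1-\alpha}\big)
\]
over all sequences of problems $(P,d,\K,K,h,\lambda)$ with $\ell^7/m\to0$.

\begin{thm}[Sharp Inflation Factor]\label{thm::sharp}
For every $\alpha\in(0,1)$,
\begin{align*}
&\kappa(c,\alpha)=0&&\text{if }0\le c<2,\\
&\tfrac12-2\alpha-\sqrt{\alpha+2\alpha^2}\le\kappa(c,\alpha)\le\tfrac12&&\text{if }2\le c<3,\\
&\kappa(c,\alpha)\ge1-5\alpha&&\text{if }c\ge3 .
\end{align*}
\end{thm}

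Thus no choice of $\alpha$ compensates for a factor below three.

\section{Discussion}\label{sec::discuss}

We have shown that the Hausdorff bootstrap, once oriented and corrected, is valid without conditions on the shape of the level set. Theorem~\ref{thm::general} also applies to other set estimators $\hat A$, such as ridges and sets of modes, through $\hat\theta_x=d(x,\hat A)$. For these it reduces coverage of the whole set to coverage of a single point. Coverage of a single point must still be checked in each case.

Our results have limits. The corrected tube is conservative at regular levels, and the relative size of the correction decays only logarithmically. We do not claim that tubes have smaller volume than thresholded sets. The upper bounds in Theorem~\ref{thm::sharp} use a specially built kernel, so a factor below three may suffice for a particular standard kernel. We do not know the best constant in place of $5$ in $1-5\alpha$, or in place of $6$ in Theorem~\ref{thm::general}.

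\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I. \emph{Ann. Statist.} 38, 51--82.
\item Austern, M. and Syrgkanis, V. (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.
\item Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.} 49, 486--507.
\item Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Density level sets: asymptotics, inference, and visualization. \emph{J. Amer. Statist. Assoc.} 112, 1684--1696. arXiv:1504.05438.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
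\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probab. Theory Related Fields} 95, 125--140.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.
\item Jankowski, H. and Stanberry, L. (2012). Confidence regions for means of random sets using oriented distance functions. \emph{Scand. J. Statist.} 39, 340--357.
\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86, 586--622.
\item Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
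\item Mammen, E. and Polonik, W. (2013). Confidence regions for level sets. \emph{J. Multivariate Anal.} 122, 202--214.
\item Peccati, G. and Turchi, N. (2023). The discrepancy between min--max statistics of Gaussian and Gaussian-subordinated matrices. \emph{Stochastic Process. Appl.} 158, 315--341.
\item Qiao, W. and Polonik, W. (2019). Nonparametric confidence regions for level sets: statistical properties and geometry. \emph{Electron. J. Stat.} 13, 985--1030.
\item Sommerfeld, M., Sain, S. and Schwartzman, A. (2018). Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. \emph{J. Amer. Statist. Assoc.} 113, 1327--1340.
\item Telschow, F. J. E., Ren, J. and Schwartzman, A. (2023). SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139.
\end{list}}

\section{Proofs}\label{sec::proofs}

Besides classical inequalities, we use the following special case of a published result. We write $\Phi$ for the standard normal distribution function.

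\begin{thm}[Proposition 2.1 and Lemma A.1 in Chernozhukov et al., 2017]\label{thm::cck}
Let $\xi_1,\dots,\xi_n$, $n\ge4$, be iid centered vectors in $\R^N$ with $n\E\xi_{1j}^2=1$ and $|\xi_{1j}|\le m^{-1/2}$ for all $j$. Let $G$ be a centered Gaussian vector with the covariance of $\sum_i\xi_i$. Then, for all rectangles $A$, all $u\in\R^N$ and all $a>0$,
\[
\Big|\P\Big(\sum_i\xi_i\in A\Big)-\P(G\in A)\Big|\le C\Big(\frac{\log^7(Nn)}m\Big)^{1/6},\qquad
\P\Big(\big|\max_j(G_j+u_j)\big|\le a\Big)\le Ca\sqrt{\log(2N)} .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm::general}]
We may assume that the left side of the inequality is positive.

\medskip\noindent{\bf Step 1: Three resamples.}
A bootstrap sample is described by its multinomial vector $M$ of multiplicities. Write $\hat\theta(M,X)$ for the statistics computed from it. They do not depend on the $X_i$ with $M_i=0$.

The number of zeros in $M$ has mean $n(1-1/n)^n\ge0.366n$, and it changes by at most one when a single draw is changed. By McDiarmid's inequality, it is at least $q=\lceil n/3\rceil$ except with probability $e^{-n/500}$.

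Sort $M$ increasingly and form its cyclic shifts by $0$, $q$ and $2q$ places. Apply one independent uniform permutation to all three. This gives vectors $M^1,M^2,M^3$ that are independent of $X$ and each have the law of $M$. Except with probability $e^{-n/500}$, their zero sets cover $\{1,\dots,n\}$.

Let $B$ be the event $\sup_\tau|\hat\theta_\tau-\theta_\tau|>(c+6)\rho$. Given $X$, with probability at least $1-3\alpha-e^{-n/500}$ the zero sets cover and
\begin{equation}\label{eq::three}
\sup_\tau|\hat\theta_\tau(M^i,X)-\hat\theta_\tau(X)|\le\rho(X),\qquad i=1,2,3 .
\end{equation}
By Fubini's theorem we can fix $M^1,M^2,M^3$, with covering zero sets, so that the set $B_3$ of samples in $B$ that satisfy \eqref{eq::three} has probability
\[
b\ge(1-3\alpha-e^{-n/500})\,\P(B).
\]
Split the indices into three blocks such that $M^i$ vanishes on block $i$. If $x,x'\in B_3$ differ only in block $i$, then $\hat\theta(M^i,x)=\hat\theta(M^i,x')$, and so
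\begin{equation}\label{eq::edge}
\sup_\tau|\hat\theta_\tau(x)-\hat\theta_\tau(x')|\le\rho(x)+\rho(x').
\end{equation}

\medskip\noindent{\bf Step 2: Pruning.}
Fix $0<a<b/3$. For $i=3,2,1$ in turn, let $B_{i-1}$ be the set of $x\in B_i$ with the following property: redrawing block $i$ gives, with probability at least $a$, a sample $x'\in B_i$ with $\rho(x')\le\rho(x)$.

Hold the other two blocks fixed, and let $F(u)$ be the probability that $x'\in B_i$ and $\rho(x')\le u$. The samples removed are those $x\in B_i$ with $F(\rho(x))<a$, and they have probability at most $a$. Hence $\P(B_0)\ge b-3a>0$.

\medskip\noindent{\bf Step 3: Replacing the sample.}
Fix $x^0\in B_0$, and fix $\tau$ with $|\hat\theta_\tau(x^0)-\theta_\tau|>(c+6)\rho(x^0)$. Redraw blocks $1,2,3$ in turn to get $x^1,x^2,x^3$. With probability at least $a^3$, we have $x^i\in B_i$ and $\rho(x^i)\le\rho(x^{i-1})$ for $i=1,2,3$. In that case \eqref{eq::edge} gives
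\[
|\hat\theta_\tau(x^3)-\theta_\tau|>(c+6)\rho(x^0)-6\rho(x^0)\ge c\rho(x^3).
\]
But $x^3$ is a fresh iid sample, and $\tau$ is fixed. So $a^3\le\P(|\hat\theta_\tau-\theta_\tau|>c\rho)$. Now let $a\uparrow b/3$.
\end{proof}

\noindent{\bf Notation.}
Put
\[
S=nh^d(\hat p_h-\lambda),\quad S^*=nh^d(\hat p_h^*-\lambda),\quad \mu=\E S,\quad Z=S-\mu,\quad Z^*=S^*-S,
\]
and $\sigma^2(x)=\Var S(x)$. By \eqref{eq::m}, every $x\in\K$ has $\sigma^2(x)\ge m$ or $|\mu(x)|\ge m$. For $\tau=(x,\varsigma)\in\K\times\{\pm1\}$ define
\[
d_\tau(f)=d\big(x,\{y\in\K:\varsigma f(y)\ge0\}\big),\qquad T_0=\{(x,\varsigma):\varsigma\mu(x)\ge0\}.
\]
Then $R=\sup_{\tau\in T_0}d_\tau(S)$ and $H(\hat p_h^*,\hat p_h)=\sup_\tau|d_\tau(S^*)-d_\tau(S)|$. By the definition of $\hat g$,
\begin{equation}\label{eq::gdef}
d_\tau(S)>\hat g(s)\quad\Longrightarrow\quad\P^*\big(d_\tau(S^*)\le s\big)\le\delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem::point}]
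We may assume that $m$ is large. We drop the argument $x$, so that $\mu\ge0$. Both events imply $S<0$. If $\sigma^2<m$, then $\mu\ge m$, and Chebyshev's inequality gives $\P(S<0)\le1/m$.

Now let $\sigma^2\ge m$. By the Berry--Esseen theorem, the law of $Z/\sigma$ is within $C/\sigma$ of $\Phi$ in Kolmogorov distance. This gives the second bound.

Let $\hat\sigma^2=\sum_i(k_x(X_i)-\E k_x)^2-Z^2/n$ be the bootstrap variance of $Z^*$. The sum has mean $\sigma^2$ and variance at most $\sigma^2$, and $\E Z^2/n=\sigma^2/n$. So $|\hat\sigma^2/\sigma^2-1|\le m^{-1/3}$ except with probability $6m^{-1/3}$. When this holds, the Berry--Esseen theorem for the bootstrap gives
\[
\P^*(S^*\ge0)\ge\P^*(Z^*\ge-Z)\ge\Phi(Z/\hat\sigma)-C/\hat\sigma\ge\Phi(Z/\sigma)-Cm^{-1/3}.
\]
By \eqref{eq::gdef}, the first event of the lemma then implies $\Phi(Z/\sigma)\le\delta+Cm^{-1/3}$. This has probability at most $\delta+Cm^{-1/3}$. The argument for $V$ is symmetric.
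\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::dimfree}]
Apply Theorem~\ref{thm::general} with $T$ a countable dense subset of $T_0$, and with $\hat\theta_\tau=d_\tau(S)$, $\theta_\tau=0$, $\rho=\hat w_{1-\alpha}$ and $c=1$. Taking $\delta=\alpha$ in \eqref{eq::gw} gives $\hat g(0)\le\rho$. So Lemma~\ref{lem::point} bounds the pointwise probabilities.
\end{proof}

Theorem~\ref{thm::honest} needs two more lemmas.

\begin{lem}[Counting]\label{lem::count}
Let $X,X'$ be iid. Let $B$ be a set, $A$ a real function and $E$ a set of pairs, all measurable. Let $\alpha,\beta>0$, and suppose that
\begin{itemize}
\item[(i)] $\P((X,x')\in E)\le\alpha$ for every $x'\in B$;
\item[(ii)] $\P\big(X'\in B,\ A(X')\le A(x),\ (x,X')\notin E\big)\le\beta$ for every $x\in B$.
\end{itemize}
Then $\P(X\in B)\le\alpha+\beta+\sqrt{2\alpha\beta}$.
\end{lem}

\begin{proof}
Let $b=\P(X\in B)$. Order $B$ by $A$, breaking ties with an independent uniform variable. Let $U(x)$ be the probability that $X'$ lies in $B$ and precedes $x$. Then $U$ carries the law of $X$ on $B$ to Lebesgue measure on $[0,b]$.

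Put $s=\sqrt{2\alpha\beta}$ and $t=\beta+s$. We may assume $t\le b$. The set $J=\{x'\in B:U(x')\le t\}$ has probability $t$. By (ii), every $x\in B$ satisfies
\[
\P\big(X'\in J,\ (x,X')\in E\big)\ge\big(\min\{U(x),t\}-\beta\big)_+ .
\]
Integrating over $x\in B$ and using (i) gives
\[
\alpha t\ge\int_0^b(\min\{u,t\}-\beta)_+\,du=s\,(b-\beta-s/2).
\]
Therefore $b\le\alpha+\beta+s/2+\alpha\beta/s=\alpha+\beta+\sqrt{2\alpha\beta}$.
\end{proof}

Put
\[
\eta_0=(\ell^7/m)^{1/8},\qquad \epsilon=(\ell^3/m)^{1/8},\qquad v(y)=\max\{\sigma(y),\sqrt m\}.
\]
For a family $\cA$ of triples $(x,\varsigma,a)$ with $x\in\K$, $\varsigma=\pm1$ and $a\ge0$, define
\[
F_\cA(f)=\inf_{(x,\varsigma,a)\in\cA}\ \max_{y\in\K,\ \norm{y-x}\le a}\ \frac{\varsigma f(y)}{v(y)},
\]
with $\inf\emptyset=\infty$. For a single triple with $a<\Delta$, we have $F_\cA(f)\ge0$ if and only if $d_{(x,\varsigma)}(f)\le a$. Primes refer to an independent sample $X'$, and $\P'$ is probability over $X'$ alone.

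\begin{lem}[Comparison]\label{lem::compare}
Suppose that $\eta_0$ is below a small universal constant. There is a set $\cG$ of samples, with probability at least $1-1/n$, on which
\begin{itemize}
\item[(a)] $\P'\big(F_\cA(S+Z')<-5\epsilon\big)\le\P^*\big(F_\cA(S^*)<0\big)+C\eta_0$ for every family $\cA$;
\item[(b)] $\P'\big(F_\cA(S+Z')\ge-5\epsilon\big)\le\P^*\big(F_\cA(S^*)\ge0\big)+C\eta_0$ whenever $\cA$ is a single triple.
\end{itemize}
\end{lem}

\begin{proof}
Let $\cA$ be nonempty.

\medskip\noindent{\bf Step 1: Discretization.}
The functions $S+Z'$ and $S^*$ are bounded by $2n$ and are $(3n\Lambda/h)$-Lipschitz. Also, $v\ge1$ is $(\sqrt n\Lambda/h)$-Lipschitz. Put $\nu=h/(15\Lambda n^2)$. Over a distance $3\nu$, the functions $(S+Z')/v$ and $S^*/v$ then vary by at most $n^{-1/2}\le\epsilon$.

Let $\cN\subset\K$ be a $\nu$-net with $N$ points, where $\log N\le C\ell$. Replace each ball in the definition of $F_\cA$ by the set of net points within $a+2\nu$ of a net point nearest to $x$. Since $\K$ is convex, the ball and its replacement are within Hausdorff distance $3\nu$.

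So, for both functions, $F_\cA$ is within $\epsilon$ of
\[
\tilde F(z)=\min_I\max_{j\in I}z_j,\qquad z_{(y,\varsigma)}=\varsigma f(y)/v(y).
\]
Here $I$ ranges over at most $2N^2$ nonempty subsets of $\cN\times\{\pm1\}$.

\medskip\noindent{\bf Step 2: The set $\cG$.}
In these coordinates $Z'=\sum_i\xi_i$ and $Z^*=\sum_i\xi_i^*$. Given $X$, each sum has iid centered terms whose entries are bounded by $m^{-1/2}$. Also $n\E\xi_{1j}^2\le1$.

Let $\cG$ be the set on which
\begin{equation}\label{eq::good}
\max_{y\in\cN}\frac{|Z(y)|}{v(y)}\le C\sqrt\ell,\qquad
n\max_{j,k}\big|\E^*\xi^*_{1j}\xi^*_{1k}-\E\xi_{1j}\xi_{1k}\big|\le C\sqrt{\ell/m}.
\end{equation}
The products $\xi_{ij}\xi_{ik}$ are bounded by $1/m$, and their variances sum to at most $1/m$. Centering at the sample mean contributes at most $C\ell/n$ to the second maximum. So Bernstein's inequality and a union bound give $\P(\cG)\ge1-1/n$ for large enough $C$. From now on we fix a sample in $\cG$.

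\medskip\noindent{\bf Step 3: Smoothing.}
Take $\gamma=C\ell/\epsilon$, with $C\ell\ge\max\{1,\log(2N^2)\}$. Since $\eta_0$ is small, $\gamma\le\sqrt m$. Put
\[
Q_I=\sum_{j\in I}e^{\gamma z_j},\qquad F_\gamma(z)=-\frac1\gamma\log\sum_IQ_I^{-1}.
\]
Then $|F_\gamma-\tilde F|\le\epsilon$. Define the probability weights
\[
q_I=\frac{Q_I^{-1}}{\sum_{I'}Q_{I'}^{-1}},\qquad \pi_{Ij}=\frac{1\{j\in I\}e^{\gamma z_j}}{Q_I},\qquad \pi_j=\sum_Iq_I\pi_{Ij}.
\]
They satisfy
\[
\partial_jF_\gamma=\pi_j,\qquad \partial_k\pi_{Ij}=\gamma\pi_{Ij}(1\{j=k\}-\pi_{Ik}),\qquad \partial_kq_I=\gamma q_I(\pi_k-\pi_{Ik}).
\]

Fix $u\in\R$. Let $\chi:\R\to[0,1]$ equal $1$ up to $u+2\epsilon$ and $0$ from $u+3\epsilon$ on, with $|\chi^{(i)}|\le C\epsilon^{-i}$ for $i\le3$. Put $\varphi=\chi\circ F_\gamma$.

By the three identities, the derivative array of $\varphi$ of order $r\le3$ is a sum of boundedly many terms $\pm\chi^{(i)}(F_\gamma)\gamma^{r-i}W$ with $1\le i\le r$. Each $W$ is a nonnegative array with total sum one. Its entries are sums of products of boundedly many weights. A shift $w$ with $\norm w_\infty\le1/\gamma$ changes each weight by a factor of at most $e^2$. Hence there are arrays $U(z)$ such that, for all such $w$,
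\[
\sum_{j,k}|\partial_{jk}\varphi(z)|\le\frac{C\gamma}\epsilon,\qquad
|\partial_{jkl}\varphi(z+w)|\le U_{jkl}(z),\qquad \sum_{j,k,l}U_{jkl}(z)\le\frac{C\gamma^2}\epsilon .
\]

\medskip\noindent{\bf Step 4: Replacement.}
Replace $\xi_i$ by $\xi_i^*$, one index at a time. At each step, expand $\varphi$ around the sum of $S$ and the other $n-1$ terms, which is independent of both. The linear terms vanish, and the quadratic terms are controlled by \eqref{eq::good}. For the remainders, $n\E|\xi_{1j}\xi_{1k}\xi_{1l}|\le2m^{-1/2}$, and the same holds for $\xi_1^*$. Thus
\[
|\E'\varphi(S+Z')-\E^*\varphi(S^*)|\le\frac{C\gamma}\epsilon\sqrt{\frac\ell m}+\frac{C\gamma^2}{\epsilon\sqrt m}\le\frac{C\ell^2}{\epsilon^3\sqrt m}=C\eta_0 .
\]
Since $1\{F_\cA<u\}\le\varphi\le1\{F_\cA<u+5\epsilon\}$, the choice $u=-5\epsilon$ proves (a). The choice $u=0$ gives
\begin{equation}\label{eq::half}
\P'\big(F_\cA(S+Z')\ge5\epsilon\big)\le\P^*\big(F_\cA(S^*)\ge0\big)+C\eta_0 .
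\end{equation}

\medskip\noindent{\bf Step 5: Anti-concentration.}
Let $\cA$ be a single triple, so that $\tilde F$ is a maximum. By \eqref{eq::half}, it remains to show that $\P'(|\tilde F(S+Z')|\le6\epsilon)\le C\eta_0$.

A net point with $\sigma^2(y)<m$ has $|\mu(y)|\ge m$ and $v(y)=\sqrt m$. If $X'\in\cG$, then at every such point
\[
|S(y)+Z'(y)|/v(y)\ge\sqrt m-C\sqrt\ell>6\epsilon .
\]
So $|\tilde F|\le6\epsilon$ forces the maximum over the remaining points to lie in $[-6\epsilon,6\epsilon]$. Those coordinates have variance one, and Theorem~\ref{thm::cck} applies to them. The probability is therefore at most
\[
1/n+C\epsilon\sqrt\ell+C(\ell^7/m)^{1/6}\le C\eta_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::honest}]
We may assume that $\eta_0$ is small, since otherwise $\eta\ge1$. Write $\hat w=\hat w_{1-\alpha}$. We apply Lemma~\ref{lem::count} with
\[
B=\cG\cap\{R>\hat r\},\qquad A(X)=\hat w+\hat g(0).
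\]
Let $\cA(X')$ consist of all triples $(x,\varsigma,a)$ with $a=d_{(x,\varsigma)}(S')+\hat w'<\Delta$. Put
\[
E=\big\{(X,X'):F_{\cA(X')}(S'+Z)<-5\epsilon\big\}.
\]

\medskip\noindent{\bf Condition (i).}
Fix $X'\in B$, and let $S'^*$ be its bootstrap replicate. If $F_{\cA(X')}(S'^*)<0$, then $d_\tau(S'^*)>d_\tau(S')+\hat w'$ for some $\tau$. By the definition of $\hat w'$, this has bootstrap probability at most $\alpha$. Lemma~\ref{lem::compare}(a), with the two samples exchanged, gives (i) with $\alpha+C\eta_0$.

\medskip\noindent{\bf Condition (ii).}
Fix $X\in B$. Choose $\tau=(x,\varsigma)\in T_0$ with $d_\tau(S)>\hat g(A(X))$. By \eqref{eq::gdef},
\[
\P^*\big(d_\tau(S^*)\le A(X)\big)\le\delta .
\]
In particular $A(X)<\Delta$. By Lemma~\ref{lem::compare}(b) and Lemma~\ref{lem::point}, the two inequalities
\begin{equation}\label{eq::two}
F_{\{(x,\varsigma,A(X))\}}(S+Z')<-5\epsilon,\qquad d_\tau(S')\le\hat g'(0)
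\end{equation}
both hold, except with $\P'$-probability $2\delta+C\eta_0$.

Suppose that they hold and that $A(X')\le A(X)$. Then
\[
a=d_\tau(S')+\hat w'\le A(X')\le A(X)<\Delta,
\]
so $(x,\varsigma,a)\in\cA(X')$. Since $S'+Z=S+Z'$,
\[
F_{\cA(X')}(S'+Z)\le F_{\{(x,\varsigma,a)\}}(S+Z')\le F_{\{(x,\varsigma,A(X))\}}(S+Z')<-5\epsilon .
\]
Hence $(X,X')\in E$. This proves (ii) with $\beta=2\delta+C\eta_0$.

\medskip
Lemma~\ref{lem::count} and $\P(\cG^c)\le1/n\le\eta_0$ now give the first claim. For the second, take $\delta=\alpha$. Then $\hat r\le3\hat w$ by \eqref{eq::gw}, and $\psi(\alpha+\eta,\alpha+\eta)=5(\alpha+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::eff}]
In this proof constants may depend on the problem. Put $\zeta=\hat p_h^*-\hat p_h$, and note that $\omega_n/h\to0$. Bernstein's inequality on a grid of polynomial size gives the standard bounds
\begin{equation}\label{eq::unif}
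\norm f_\infty\le C\omega_n,\qquad\norm{\nabla f}_\infty\le C\omega_n/h
\end{equation}
on $\K$. With probability tending to one, they hold for $f=\hat p_h-p_h$, and they hold for $f=\zeta$ with bootstrap probability at least $1-1/n$. We work on this event. We also have $\norm{p_h-p}_\infty=O(h)$ and $\norm{\nabla p_h-\nabla p}_\infty\to0$. Call $f$ \emph{regular} if $f-p_h$ satisfies \eqref{eq::unif} with $2C$ in place of $C$.

\medskip\noindent{\bf Step 1: Geometry.}
Let $f$ be regular and let $|f(x)-\lambda|=O(h)$. Then $x$ is within $O(h)$ of $D(p)$, and $\nabla f=\nabla p(x)+o(1)$ on the ball of radius $\sqrt h$ around $x$. Moving along $\pm\nabla p(x)$ gives an upper bound on the distance to $D(f)$, and the mean value theorem gives a lower bound. Together they show that, uniformly,
\begin{equation}\label{eq::dist}
d(x,D(f))=(1+o(1))\,\frac{|f(x)-\lambda|}{\norm{\nabla p(x)}} .
\end{equation}

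Put $M(f)=\sup_{x\in D_h}|f(x)|/\norm{\nabla p(x)}$, and let $f,g$ be regular. The distance $H(f,g)$ is a supremum of distances to $D(f)$ or $D(g)$, taken from points where $\lambda$ lies between $f$ and $g$. At such points $|f-\lambda|$ and $|g-\lambda|$ are at most $|f-g|$. By \eqref{eq::dist}, these points are within $O(\omega_n)$ of $D_h$. Likewise, every point of $D_h$ is within $O(\omega_n)$ of $D(f)$. Over such distances $f-g$ changes by $O(\omega_n^2/h)=o(\omega_n)$. Hence
\begin{equation}\label{eq::sandwich}
M(f-g)-o(\omega_n)\le\sup_{x\in D(f)}d(x,D(g))\le H(f,g)\le M(f-g)+o(\omega_n).
\end{equation}

\medskip\noindent{\bf Step 2: The size of $M$.}
Let $f$ be $\hat p_h-p_h$ or, conditionally on the data, $\zeta$. We show that $M(f)/\omega_n\to1$ in probability.

The set $D(p)$ is a compact $C^1$ hypersurface. So $D_h$ has an $(h/\log n)$-net with $O(h^{1-d}\log^dn)$ points. By \eqref{eq::unif}, restricting to this net changes $M(f)$ by $o(\omega_n)$. At the net points, $f(x)$ has variance $(1+o(1))\lambda\int K^2/(nh^d)$. For $\zeta$ this holds with probability tending to one, by Bernstein's inequality. Another use of Bernstein's inequality, with a union bound, gives $M(f)\le(1+o_P(1))\omega_n$.

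For the lower bound, choose $J=h^{1-d+o(1)}$ net points that are at least $h\log n$ apart and within $o(1)$ of a minimizer of $\norm{\nabla p}$ on $D(p)$. Their kernels are nonnegative with disjoint supports, so the values of $f$ there have nonpositive covariances. By Theorem~\ref{thm::cck} and Slepian's inequality, the largest standardized value is at most $t$ with probability at most $\Phi(t)^J+o(1)$. This tends to zero for $t=(1-c)\sqrt{2\log J}$ and any fixed $c>0$.

Now apply \eqref{eq::sandwich} to the pairs $(p_h,\hat p_h)$ and $(\hat p_h,\hat p_h^*)$. This proves the four limits.

\medskip\noindent{\bf Step 3: The correction.}
Let $s=O(\omega_n)$, and suppose that $\P^*(x\in\hat L_h^*\oplus s)>\delta$. Put $u_n=C\sqrt{\log(4/\delta)/(nh^d)}=o(\omega_n)$. Since $\hat p_h$ is bounded, Bernstein's inequality gives $\P^*(|\zeta(x)|>u_n)\le\delta/2$. Also $1/n\le\delta/2$ for large $n$.

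So some resample satisfies \eqref{eq::unif}, has $|\zeta(x)|\le u_n$, and has a point $y\in\hat L_h^*$ within $s$ of $x$. Then
\[
\lambda-\hat p_h(y)\le\zeta(y)\le u_n+Cs\omega_n/h=o(\omega_n).
\]
By \eqref{eq::dist}, $d(y,\hat L_h)=o(\omega_n)$. The same argument applies to $V$. Thus $\hat g(s)\le s+o(\omega_n)$. Using this twice in \eqref{eq::r} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::fail}]
Identify $\R^2$ with $\mathbb C$, and let $\lambda=1/(4\pi)$. For an integer $k\ge2$, let
\[
p(z)=\lambda\big(1+\mathrm{Re}\,(z/4)^k\big)
\]
on the disc of radius $2$, and let $p=0$ elsewhere. This is a density. It is harmonic on the disc and $K$ is radial, so $p_h=p$ on $\K$. In particular $0\in D_h$.

Let $s_n\asymp(nh^2)^{-1/2}$ be the standard deviation of $\hat p_h(0)$. Define $r$ by $r^k=4^ks_n/\lambda$, and put $b=(p-\hat p_h)/s_n$. In the coordinates $z=r\varrho e^{i\phi}$, the set $\hat D_h$ is given by
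\[
\varrho^k\cos k\phi=b(z),\qquad \varrho\le1/r .
\]
The set $\hat D_h^*$ is given in the same way by $b^*=(p-\hat p_h^*)/s_n$.

Unconditionally, $b(0)$ and $b^*(0)$ converge in law to $N(0,1)$ and $N(0,2)$. As in \eqref{eq::unif}, the gradients of $b$ and $b^*$ are $O_P(\sqrt{\log n}/h)=o_P(1/r)$. So there is $M\ge2$, depending only on $\alpha$ and $\epsilon$, such that both $b$ and $b^*$ satisfy
\begin{equation}\label{eq::b}
|b|\ge1/M\ \text{ for }\varrho\le1,\qquad|b|\le M\max\{1,\varrho\}\ \text{ on }\K,
\end{equation}
except with probability $\alpha\epsilon/2+o(1)$.

Put $Q=M^{1/(k-1)}$, and let $\Gamma$ be the union of the segments $\{1\le\varrho\le1/r,\ \cos k\phi=0\}$. We compare the solution set with $\Gamma$ under \eqref{eq::b}, measuring distances in units of $r$. We use $\sin t\ge2t/\pi$ on $[0,\pi/2]$.
\begin{itemize}
\item A solution with $\varrho\le1$ has $\varrho\ge1/Q$. So it is within $Q-1+\pi/(2k)$ of $\Gamma$.
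\item A solution with $\varrho\ge1$ has $|\cos k\phi|\le\min\{1,M\varrho^{1-k}\}$. So it is within $\frac\pi{2k}\varrho\min\{1,M\varrho^{1-k}\}\le\pi Q/(2k)$ of $\Gamma$.
\item Take a point of $\Gamma$ with $\varrho\ge Q$. Turning it through the angles $\pm\frac\pi{2k}M\varrho^{1-k}$ gives values of $\varrho^k\cos k\phi$ with opposite signs and modulus at least $M\varrho$. So there is a solution within $\pi Q/(2k)$. Every other point of $\Gamma$ is within $Q-1$ of such a point.
\end{itemize}
With $e_k=Q-1+\pi Q/(2k)$, it follows that
\[
\Haus(\hat D_h^*,\hat D_h)\le2re_k,\qquad d(0,\hat D_h)\ge r/Q .
\]
By Markov's inequality, $\hat w^D_{1-\alpha}\le2re_k$ except with probability $\epsilon/2+o(1)$. As $k\to\infty$ we have $e_k\to0$ and $Q\to1$. Choose $k$ with $2ce_k<1/Q$. Then the tube misses $0$ with probability at least $1-\epsilon-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::sharp}]
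{\bf Part 1: Lower bounds.}
The case $c\ge3$ is Theorem~\ref{thm::honest}. For $c\ge2$, repeat its proof with $\delta=\alpha$, $A=\hat w$ and $B=\cG\cap\{R>\hat g(\hat w)\}$. Replace the second inequality in \eqref{eq::two} by $d_\tau(S')=0$. By Lemma~\ref{lem::point}, condition (ii) then holds with $\beta=\frac12+\alpha+C\eta_0$. Since $\hat g(\hat w)\le2\hat w$, Lemma~\ref{lem::count} gives the stated bound.

\medskip\noindent{\bf Part 2: A Gaussian example for $c<3$.}
Fix $\epsilon>0$. Let $z=(\xi,Y_1,\dots,Y_k)$ and $z^*$ be independent standard normal vectors. Let $\nu,A,B$ be positive constants. Define $t$ by $k\Phi(-t)=\nu$, so that $t\sim\sqrt{2\log k}$.

We place finitely many distinct \emph{sites} on the line. Each site $y$ carries an affine function $f_y(z)$, and it is \emph{on} if $f_y\ge0$. For $j\le k$ and $i\in\{0,1,2,3\}$, the sites at \emph{position} $i$ of block $j$ lie within $\epsilon$ of $10j+i$. Their functions are as follows.
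\begin{center}
\begin{tabular}{c|l}
position & functions\\\hline
0 & $A\xi-Y_j$\\
1 & $t-B-Y_j$\\
2 & $t-Y_j$, and $Y_l-1.2\,t$ for $l=1,\dots,k$\\
3 & $1$
\end{tabular}
\end{center}
A position is on if one of its sites is. Let $N_j$ and $N_j^*$ be the first position of block $j$ that is on, at $z$ and at $z+z^*$ respectively. When the first coordinate of the argument is at most $(t-B)/A$, all later positions are on as well.

Consider the event
\[
\cE=\big\{A\xi\le-B-1,\ \ t<\max_lY_l<1.2\,t\big\}.
\]
On $\cE$ some $N_j$ equals $3$. As $k\to\infty$, $\P(\cE)\to\Phi(-(B+1)/A)(1-e^{-\nu})$.

With probability tending to one, $\max_l(Y_l+Y_l^*)\ge1.2\,t$ and $A(\xi+\xi^*)\le t/2\le t-B$. Then every $N_j^*\le2$. If $\cE$ also holds, $|N_j-N_j^*|\ge2$ can occur for some $j$ in only three ways.
\begin{itemize}
\item $N_j=3$ and $N_j^*\le1$. This needs $Y_j>t$ and $Y_j^*<-B$. The total probability is at most $\nu\Phi(-B)$.
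\item $N_j=2$ and $N_j^*=0$. This needs $Y_j>t-B$ and $Y_j^*<B-t/2$. The total probability is at most $k\Phi(B-t)\Phi(B-t/2)\to0$.
\item $N_j=0$ and $N_j^*=2$. This needs $Y_j\le-B-1$, and hence $Y_j^*>t+1$. The total probability is at most $k\Phi(-t-1)\to0$.
\end{itemize}
Choose $\nu$, $B$, $A$ and $k$ large, in that order. Then $\P(\cE)\ge\frac12-\epsilon$. Moreover, the probability that $\cE$ holds and the two sets of on sites are more than $1+2\epsilon$ apart in Hausdorff distance is at most $\alpha\epsilon$.

\medskip\noindent{\bf Part 3: Realization by a kernel estimator.}
Take $d=h=1$, $\lambda=1/2$ and $\K=[0,10k+10]$. Put $q=k+1$. Choose atoms $a_0$ and $a_i^\pm$, $i\le q$, that are more than $\Delta+2$ apart. Give $a_0$ mass $n^{-1/2}$, and share the remaining mass equally among the others.

With $\hat P$ the empirical measure, put
\[
\hat z_0=\sqrt n\,\hat P(a_0),\qquad \hat z_i=\sqrt{nq}\,\big(\hat P(a_i^+)-\hat P(a_i^-)\big),\quad 1\le i\le q .
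\]
This vector and its bootstrap version converge jointly in law to $(1,z)$ and $(1,z+z^*)$.

For a site with $f_y(z)=c_0+\sum_ic_iz_i$, define
\[
b_y(a_0)=\tfrac12+\gamma c_0,\qquad b_y(a_i^\pm)=\tfrac12\pm\gamma\sqrt q\,c_i .
\]
Here $\gamma>0$ is so small that all these numbers lie in $[1/4,3/4]$. Let $\phi(u)=(1-|u|/\epsilon_1)_+$, where $\epsilon_1\le\epsilon$ is so small that the translates of $\phi$ to the sites have disjoint supports. Define
\[
K(u)=\sum_a\sum_yb_y(a)\,\phi(u+a-y).
\]
For $x\in\K$ and each atom $a$, we have $K(x-a)=\sum_yb_y(a)\phi(x-y)$. Hence
\[
\hat p_h(x)=\sum_y\phi(x-y)\Big(\frac12+\frac\gamma{\sqrt n}\sum_{i=0}^qc_i(y)\,\hat z_i\Big).
\]
If every $\phi(x-y)\le1/2$, then $|p_h(x)-\lambda|\ge1/8$. Otherwise $\Var k_x$ is at least a constant multiple of $n^{-1/2}$. So $m$ is at least a constant multiple of $\sqrt n$, and $\ell^7/m\to0$.

Call $y$ on if $\sum_ic_i(y)\hat z_i\ge0$. The set $\hat L_h$ contains the on sites and lies within $\epsilon$ of them. The set $\hat V_h$ is within $\epsilon$ of every point of $\K$. The same holds in the bootstrap. Sites at position $0$ have $c_0=0$, so they belong to $D_h$.

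The patterns of on sites converge in law to those of Part 2. By Markov's inequality, with probability at least $\frac12-2\epsilon-o(1)$ we have both
\[
\hat w_{1-\alpha}\le1+4\epsilon\qquad\text{and}\qquad\sup_{x\in D_h}d(x,\hat D_h)\ge3-3\epsilon .
\]
Letting $\epsilon\to0$ shows that $\kappa(c,\alpha)\le1/2$ for $c<3$.

\medskip\noindent{\bf Part 4: The case $c<2$.}
Use three positions. Position $0$ carries $-Y_j$. Position $1$ carries $t-Y_j$ and all the $Y_l-1.2\,t$. Position $2$ carries $1$.

The event $\cE=\{t<\max_lY_l<1.2\,t\}$ has probability tending to $1-e^{-\nu}$, and on it some $N_j$ equals $2$. With probability tending to one, every $N_j^*\le1$. A change from $N_j=2$ to $N_j^*=0$ needs $Y_j>t$ and $Y_j^*<-t$, which has total probability at most $\nu\Phi(-t)\to0$.

Take $\nu$ and then $k$ large, and apply Part 3. With probability at least $1-2\epsilon-o(1)$, we get $\hat w_{1-\alpha}\le1+4\epsilon$ while some point of $D_h$ is at distance at least $2-3\epsilon$ from $\hat D_h$. Hence $\kappa(c,\alpha)=0$ for $c<2$.
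\end{proof}

\end{document}
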